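\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newcommand{\tuple}[1]{\langle #1 \rangle}
\newcommand{\prob}[2]{\mathrm{Prob}(#1\ |\ #2)}
\newcommand{\realworld}{\omega^{\star}}
\newcommand{\risk}{\mathrm{risk}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}

\usepackage[most]{tcolorbox}
\newtcolorbox{construction}{title={Construction},colback=cyan!5!white}

\newtheorem{defi}{Definition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}[coro]{Lemma}
\newtheorem{theo}[coro]{Theorem}
\newenvironment{proof}{\par\noindent\textit{Proof.}\ }{\hspace{\stretch{1}}QED\par\medskip}

\begin{document}
\title{Soundness of Persuasion:\\ Sharp Thresholds for Independent Facts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

In the persuasion problem of Wojtowicz \cite{wojtowicz}, a speaker selects some true facts,
and she wins if a listener who conditions on them gives her goal a probability of at least $\tau$.
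Grastien \cite{grastien} showed that the problem is in \textsc{p} for $\tau=1$ and \textsc{np-hard} in general.

The threshold $1$ is special for a second reason: it is \emph{sound}, because no selection of true facts makes a false goal certain.
We ask how much of this soundness is left at $\tau=1-\eps$.
Draw the real world from the listener's own prior,
and call \emph{risk} the probability that the goal is false and the speaker can win nonetheless.
With arbitrary facts, no fixed threshold below $1$ is safe.
If the speaker may state $t$ facts out of $k\ge 2t$,
then $\eps$ must be small compared to $1/\binom{k}{t}$ to guarantee a small risk.

We determine the safe thresholds when the facts are independent events, or report the values of independent variables.
Their distributions are arbitrary, and so is the goal.
\begin{itemize}
\item Suppose that the speaker states at most $t$ facts, chosen from a pool of \emph{any} size.
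  Let $Z$ be a Poisson variable with mean $\ln(1/\eps)$.
  The worst-case risk lies between
  \[ \Pr[Z=t] \qquad\text{and}\qquad \Pr[Z\le t]\,/\,\Pr[Z\ge t]. \]
  It is thus asymptotic to $\eps\ln^t(1/\eps)/t!$ as $\eps\to0$.
  For large $t$, it drops from $1$ to $0$ at $\eps=e^{-(1+o(1))t}$ (Theorem~\ref{theo::short}).
  In this sense, a cherry-picked independent fact is worth a factor of $e$.
\item Suppose that the speaker states as many facts as she likes, about $k$ independent events or variables.
  The worst-case risk drops from $1$ to $0$ at $\eps=e^{-(1+o(1))k/e}$,
  and we compute its exact rate of decay beyond this point (Theorem~\ref{theo::pool}).
\end{itemize}
We also treat $k$ independent copies of an arbitrary finite space, inside which the facts may be dependent.
We give a formula for the critical rate $r$ up to which the risk at $\eps=e^{-rk}$ can tend to $1$ (Theorem~\ref{theo::capacity}).
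Above this rate we prove, in this generality, only that the risk stays away from $1$.

Bounds on the frequency of misleading posteriors go back to Kerridge \cite{kerridge},
whose experimenter chooses when to stop but hides nothing.
The closest earlier result that we know of is due to Lovett, Wu and Zhang \cite[Theorem~1.1]{lwz}.
They show that, over uniform bits, a decision list of width $t$ agrees with a sublist of
$(2+\frac1t\log\frac1\eps)^{O(t)}$ rules except with probability $\eps$.
Applied to the list of winning selections, this bounds the risk by $\eps\,(2+\frac1t\log\frac1\eps)^{O(t)}$.
For fair coins, a bound that ignores the size of the pool is therefore implicit in their work.
Our results cover all distributions, and they identify the worst-case exponent, the leading constant and the thresholds.
The proofs adapt ideas from the theory of set-pair inequalities \cite{bollobas,tuza,meshulam,ellis}, which we credit where they are used.

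\section{Notation and Problem Definition}

We write $[k]=\{1,\dots,k\}$, and we take $x\ln(1/x)$ to be $0$ at $x=0$.

An \emph{evidence space} is a triple $P=\tuple{\Omega,F,\pi}$.
Here $\Omega$ is a finite set of \emph{worlds}, $\pi$ is a strictly positive probability function on $\Omega$,
and $F$ is a set of non-empty proper subsets of $\Omega$, called \emph{facts}.
The probability of $S\subseteq\Omega$ is written $\pi^*(S)$.
The facts that are true in a world $\omega$ form the set $T(\omega)=\{f\in F\mid\omega\in f\}$.
The real world $\realworld$ is drawn from $\pi$, and $T$ stands for the random set $T(\realworld)$.

An \emph{observation} is a set $R\subseteq F$ with $\bigcap R\neq\emptyset$, where $\bigcap\emptyset=\Omega$.
It is \emph{true} if $R\subseteq T$, which happens with probability $p(R)=\pi^*(\bigcap R)>0$.
Given a \emph{goal} $E\subseteq\Omega$, the \emph{doubt} left by $R$ is
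\[
  d(R)=1-\prob{E}{R}=\frac{\pi^*\big((\bigcap R)\setminus E\big)}{p(R)}.
\]
Given $\eps\in[0,1)$, we call $R$ a \emph{solution} if $d(R)\le\eps$.
In the world $\realworld$, the speaker faces the instance $\tuple{\tuple{\Omega,T,\pi},E,1-\eps}$ of \textsc{Persuasion} as defined in \cite{grastien}.
This instance is positive iff some solution is true.

\begin{defi}
  The \emph{risk} $\risk_t(P,E,\eps)$ is the probability that $\realworld\notin E$
  and that some solution with at most $t$ facts is true.
  We omit $t$ when the number of facts is not limited.
\end{defi}

\paragraph{}It helps to think of observations as being tried in turn.
Given a list $R_1,\dots,R_N$ of observations, we \emph{charge} each world to the first one that is true in it, if there is one.
The \emph{share} of $R_j$ is
\[
  \rho_j=\Pr[\text{none of }R_1,\dots,R_{j-1}\text{ is true}\mid R_j\text{ is true}].
\]
The worlds charged to $R_j$ have probability $p(R_j)\rho_j$,
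and those of them outside $E$ have probability at most $p(R_j)d(R_j)$. Hence
\begin{equation}\label{eq::charge}
  \Pr[\realworld\notin E\text{ and some }R_j\text{ is true}]\ \le\ \sum_{j=1}^N p(R_j)\min\{d(R_j),\rho_j\}.
\end{equation}

\section{Strong Persuasion and Arbitrary Facts}

Strong persuasion is the case $\eps=0$.
A solution then satisfies $\bigcap R\subseteq E$, so the risk is $0$.
The following elementary computation shows how quickly this guarantee is lost.

\begin{lemma}\label{lemma::arbitrary}
  Let $k\ge2$, $t\ge1$ and $0<\eps<1$, and put $s=\min\{t,\lfloor k/2\rfloor\}$ and $N=\binom ks$.
  The maximum of $\risk_t(P,E,\eps)$ over all evidence spaces with $k$ facts and all goals is $N\eps/(1-\eps+N\eps)$.
\end{lemma}

\begin{proof}
  Let $x$ be the risk, so that $\pi^*(E)\le1-x$.
  The inclusion-minimal solutions of size at most $t$ form an antichain.
  An antichain satisfies $\sum_R\binom{k}{|R|}^{-1}\le1$ \cite{lubell}, so there are at most $N$ of them.
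  Each has $\pi^*((\bigcap R)\setminus E)\le\frac{\eps}{1-\eps}\pi^*(E)$.
  Thus $x\le N\frac{\eps}{1-\eps}(1-x)$, which is the upper bound.

  For equality, take a world $\omega_0$ of weight $1-\eps$ and a world $\omega_S$ of weight $\eps$ for each $s$-subset $S$ of $[k]$, and normalise the weights.
  Let the $i$th fact be $\{\omega_0\}\cup\{\omega_S\mid i\in S\}$ and let $E=\{\omega_0\}$.
  In every world $\omega_S$, the $s$ true facts leave a doubt of $\eps$.
\end{proof}

\section{Soundness of Persuasion with Independent Facts}

\begin{defi}
  An evidence space is \emph{independent}, with \emph{sources} $F_1,\dots,F_k$, if these sets partition $F$,
  the facts within each source are pairwise disjoint,
  and the random sets $T\cap F_1,\dots,T\cap F_k$ are mutually independent.
\end{defi}

A family of $k$ independent events is an example, with one fact per source.
So is a family of independent variables $X_1,\dots,X_k$, with facts of the form ``$X_i=v$''.
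The goal need not be determined by the facts. We study two quantities:
\begin{itemize}
\item $W_t(\eps)$ is the supremum of $\risk_t(P,E,\eps)$ over all independent spaces, with any number of sources, and all goals;
\item $V_k(\eps)$ is the supremum of $\risk(P,E,\eps)$ over all independent spaces with $k$ sources and all goals.
\end{itemize}

\subsection{Silencing Sources}

Throughout this subsection, $P$ is an independent space with $k$ sources.
For $U\subseteq[k]$, let $T_U=T\cap\bigcup_{i\in U}F_i$ be the set of true facts that remain when the sources outside $U$ are silenced.
An observation $R$ takes at most one fact from each source.
If $I$ is the set of its sources, then $|I|=|R|$, and $R$ is true iff $T_I=R$.

The idea is that an observation with a small share gets a much larger one when its competitors are silenced at random,
while the total probability to be shared remains $1$.

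Let $Q_i=\{1-\pi^*(\bigcup G)\mid G\subseteq F_i\}$ and fix $\lambda\in(0,1)$.
Non-negative weights $a,b_1,\dots,b_k$ are \emph{admissible} if
\[
  q^\lambda\le aq+b_i\qquad\text{for all $i\in[k]$ and $q\in Q_i$.}
\]
We use two choices:
\begin{itemize}
\item[(A)] $a=\lambda$ and $b_i=1-\lambda$, which is admissible by concavity of $q\mapsto q^\lambda$;
\item[(B)] $a=1$ and $b_i=\max_{q\in Q_i}(q^\lambda-q)$.
\end{itemize}
For $U\subseteq S\subseteq[k]$, put $w_S(U)=a^{|U|}\prod_{i\in S\setminus U}b_i$.
A family $\mathcal D\subseteq2^F$ is \emph{down-closed} if it contains all subsets of its members.
With weights (A), the next lemma is a case of Finner's inequality \cite{finner}. We prove it for all admissible weights.

\begin{lemma}\label{lemma::silence}
  For admissible weights, every $S\subseteq[k]$ and every down-closed $\mathcal D$,
  \[
    \Pr[T_S\in\mathcal D]^\lambda\ \le\ \sum_{U\subseteq S}w_S(U)\Pr[T_U\in\mathcal D].
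  \]
\end{lemma}

\begin{proof}
  We use induction on $|S|$. For $S=\emptyset$, the two sides are both $0$ or both $1$.
  Otherwise, pick $i\in S$, and let $S'=S\setminus\{i\}$ and $X=T\cap F_i$.
  For $v\subseteq F_i$ with $|v|\le1$, put $g(v)=\Pr[v\cup T_{S'}\in\mathcal D]^\lambda$.
  As $\mathcal D$ is down-closed, $0\le g(v)\le g(\emptyset)$. We claim that
  \begin{equation}\label{eq::onesource}
    \Pr[T_S\in\mathcal D]^\lambda=\big(\Ex[g(X)^{1/\lambda}]\big)^\lambda\ \le\ a\,\Ex[g(X)]+b_i\,g(\emptyset).
  \end{equation}
  The equality holds by independence.
  The inequality is trivial if $g(\emptyset)=0$, so by homogeneity we may assume $g(\emptyset)=1$.
  Its left side is a norm of $g(X)$, since $1/\lambda>1$.
  The left side minus the right side is therefore a convex function of the vector $(g(\{f\}))_{f\in F_i}\in[0,1]^{F_i}$,
  and is largest at a vertex of this cube.
  At the vertex with zero set $G$, it equals $q^\lambda-aq-b_i\le0$, where $q=1-\pi^*(\bigcup G)$. This proves the claim.

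  The family $\{Y\mid v\cup Y\in\mathcal D\}$ is down-closed, so by induction
  \[
    g(v)\le\sum_{U\subseteq S'}w_{S'}(U)\Pr[v\cup T_U\in\mathcal D].
  \]
  Substitute this into \eqref{eq::onesource}.
  The term $a\,\Ex[g(X)]$ yields the subsets of $S$ that contain $i$, and the term $b_i\,g(\emptyset)$ yields the others.
\end{proof}

The next argument is in the spirit of Tuza's weighted set-pair inequality \cite{tuza} and of the encoding argument of \cite{lwz}.
It exploits the same feature as the theory of stable compression schemes (see \cite{campi}):
the first true observation of a list remains the first when other facts are removed.

\begin{lemma}\label{lemma::list}
  For admissible weights and every list $R_1,\dots,R_N$ of observations with shares $\rho_1,\dots,\rho_N$,
  \[
    \sum_{j=1}^N a^{|R_j|}\,p(R_j)\,\rho_j^{\lambda}\ \le\ \prod_{i=1}^k(a+b_i).
  \]
\end{lemma}

\begin{proof}
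  Fix $j$, let $I$ be the set of sources of $R_j$, and let $S=[k]\setminus I$.
  Let $\mathcal D$ consist of the sets $Y$ such that $R_j\cup Y$ includes none of $R_1,\dots,R_{j-1}$.
  This family is down-closed, and $\rho_j=\Pr[T_S\in\mathcal D]$ by independence. Lemma~\ref{lemma::silence} gives
  \begin{align*}
    a^{|R_j|}p(R_j)\rho_j^\lambda
    &\le\sum_{U\subseteq S}w_{[k]}(I\cup U)\Pr[T_I=R_j\text{ and }T_U\in\mathcal D]\\
    &=\sum_{U'\subseteq[k]}w_{[k]}(U')\Pr[j\text{ is the least index with }R_j\subseteq T_{U'}].
  \end{align*}
  For a fixed $U'$, the events in the last line are disjoint as $j$ varies.
  The sum over $j$ is thus at most $\sum_{U'}w_{[k]}(U')=\prod_i(a+b_i)$.
\end{proof}

\begin{coro}\label{coro::moment}
  Let the weights be admissible, let $\theta=1-\lambda$ and let $\delta>0$.
  For every goal $E$, the probability that $\realworld\notin E$ and that some true observation satisfies $d(R)^\theta\le\delta a^{|R|}$
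  is at most $\delta\prod_i(a+b_i)$.
\end{coro}

\begin{proof}
  List the observations that satisfy the condition.
  For each, $\min\{d(R_j),\rho_j\}\le d(R_j)^\theta\rho_j^\lambda\le\delta a^{|R_j|}\rho_j^\lambda$.
  Now combine \eqref{eq::charge} with Lemma~\ref{lemma::list}.
\end{proof}

To get the leading constant of $W_t$, we need a version of Lemma~\ref{lemma::list} in which each observation competes with all the others.
For a family $\mathcal R$ of observations, let $p(\mathcal R)=\sum_{R\in\mathcal R}p(R)$.
We call $\mathcal R$ \emph{$\eta$-irredundant} if every $R\in\mathcal R$ satisfies
\[
  \Pr[\text{no other member of $\mathcal R$ is true}\mid R\text{ is true}]\ \ge\ \eta.
\]
Meshulam \cite{meshulam} bounded the size of a family of subcubes that each own a private point,
and Ellis \cite{ellis} derived this bound from the inequality of Bollob\'as \cite{bollobas}.
The following lemma is an analogue in which the private part has a prescribed measure and the dimension plays no role.
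Its proof follows the classical random-order proof of Bollob\'as's inequality.
We write $Z_\ell$ for a Poisson variable with mean $\ell$, and recall that for integers $t\ge1$,
\begin{equation}\label{eq::gamma}
  \Pr[Z_\ell\ge t]=\int_0^\ell\frac{x^{t-1}e^{-x}}{(t-1)!}\,\mathrm dx,
  \qquad
  \Pr[Z_\ell\le t]=\int_\ell^\infty\frac{x^{t}e^{-x}}{t!}\,\mathrm dx.
\end{equation}

\begin{lemma}\label{lemma::irredundant}
  Let $\ell>0$ and $t\ge1$. Every $e^{-\ell}$-irredundant family $\mathcal R$ of observations of size at most $t$ satisfies
  \[
    p(\mathcal R)\ \le\ \frac{\ell^t}{t!\,\Pr[Z_\ell\ge t]}.
  \]
\end{lemma}

\begin{proof}
  Let $J=\int_0^1t\lambda^{t-1}e^{-\ell\lambda}\,\mathrm d\lambda$, so that $J\le1$.
  By \eqref{eq::gamma}, the claim is that $p(\mathcal R)J\le1$.
  If the empty observation belongs to $\mathcal R$, then it is the only member and the claim holds. We assume that it does not.

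  Give the sources arrival times $\sigma_1,\dots,\sigma_k$ that are uniform in $(0,1)$ and independent of each other and of $\realworld$.
  For $R\in\mathcal R$, let $\sigma_R$ be the latest arrival time of a source of $R$, and let $U_R=\{i\mid\sigma_i\le\sigma_R\}$.
  Let $A_R$ be the event that $T_{U_R}$ includes $R$ and no other member of $\mathcal R$.
  These events are disjoint.
  Indeed, if $A_R$ holds and $\sigma_R\le\sigma_{R'}$ for some $R'\ne R$, then $R\subseteq T_{U_R}\subseteq T_{U_{R'}}$, so $A_{R'}$ fails.

  Fix $R$, and let $S$ be the set of sources that it does not use.
  Let $\mathcal D$ be the down-closed family of sets $Y$ such that $R\cup Y$ includes no other member of $\mathcal R$.
  By assumption, $\Pr[T_S\in\mathcal D]\ge e^{-\ell}$.
  Given $\sigma_R=\lambda$, each source of $S$ belongs to $U_R$ independently with probability $\lambda$.
  Lemma~\ref{lemma::silence} with weights (A) therefore gives
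  \[
    \Pr[A_R\mid\sigma_R=\lambda]=p(R)\sum_{U\subseteq S}w_S(U)\Pr[T_U\in\mathcal D]\ \ge\ p(R)\,e^{-\ell\lambda}.
  \]
  The time $\sigma_R$ is stochastically dominated by the maximum of $t$ independent uniform variables, which has density $t\lambda^{t-1}$.
  Hence $\Pr[A_R]\ge p(R)J$, and the claim follows by summing over $R$.
\end{proof}

\subsection{Construction}

We now describe the spaces that match these bounds.
The facts are interchangeable, and the goal says that more than $m$ of them are true.
The speaker states every true fact, as in the algorithm for strong persuasion \cite{grastien}.
If she has $m$ facts, or slightly fewer, the goal is false.
The listener, however, does not know that her list is complete,
and finds it very unlikely that nearly all the unmentioned facts fail.
Fig.~\ref{fig::construction} gives the formal definition.

\begin{figure}[ht]
\begin{construction}
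Let $k\ge1$ and $m\ge0$ be integers and let $0<q<1$.
The \emph{counting space} $P_{k,q}=\tuple{\Omega,F,\pi}$ and the goal $E_m$ are defined as follows:
\begin{itemize}
  \item $\Omega=\{0,1\}^k$,
  \item under $\pi$, the coordinates are independent and each equals $0$ with probability $q$,
  \item $F=\{f_1,\dots,f_k\}$ where $f_i=\{\omega\mid\omega_i=1\}$, and each fact is its own source,
  \item $E_m=\{\omega\mid\omega_1+\dots+\omega_k>m\}$.
\end{itemize}
\end{construction}
\caption{The counting space.}
\label{fig::construction}
\end{figure}

\subsection{Properties of the construction}

\begin{lemma}\label{lemma::slice}
  If $m<k$ and $\eps\ge q^{k-m}$, then $\risk_m(P_{k,q},E_m,\eps)\ge\binom km(1-q)^mq^{k-m}$.
\end{lemma}

\begin{proof}
  The right side is the probability that $|T|=m$. In that case the goal is false and $d(T)=q^{k-m}$.
\end{proof}

\begin{lemma}\label{lemma::typical}
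  Assume $q\ge1/e$ and $\mu=k(1-q)\ge8$, and let $m=\lfloor\mu+\mu^{2/3}\rfloor$.
  With probability at least $1-\mu^{-1/3}$, we have $|T|\le m$, so that $E_m$ is false, and
  \[
    \ln\frac1{d(T)}\ \ge\ kq\ln\frac1q-3\mu^{2/3}\ln\mu.
  \]
\end{lemma}

\begin{proof}
  The variable $|T|$ has mean $\mu$ and variance at most $\mu$.
  By Chebyshev's inequality, it lies within $\mu^{2/3}$ of $\mu$ with probability at least $1-\mu^{-1/3}$.
  Fix such a value of $T$. Then $|T|\le m$, and the number $n=k-|T|$ of unmentioned facts is at least $kq-\mu^{2/3}$.
  Let $Y$ be binomial with parameters $n$ and $1-q$. Markov's inequality applied to $\mu^{-Y}$ gives
  \[
    d(T)=\Pr[Y\le m-|T|]\le\Pr[Y\le2\mu^{2/3}]
    \le\mu^{2\mu^{2/3}}\Big(q+\frac{1-q}{\mu}\Big)^n\le\mu^{2\mu^{2/3}}q^ne^{1/q},
  \]
  where the last step uses $n(1-q)\le\mu$. Since $q\ge1/e$, we obtain
  \[
    \ln(1/d(T))\ge kq\ln(1/q)-\mu^{2/3}-2\mu^{2/3}\ln\mu-e.
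  \]
  Finally, $\mu^{2/3}+e\le\mu^{2/3}\ln\mu$ for $\mu\ge8$.
\end{proof}

\subsection{Few facts from a large pool}

\begin{theo}\label{theo::short}
  Let $t\ge1$, $0<\eps<1$ and $L=\ln(1/\eps)$. The worst-case risk over independent spaces satisfies
  \begin{equation}\label{eq::main}
    \Pr[Z_L=t]\ \le\ W_t(\eps)\ \le\ \frac{\Pr[Z_L\le t]}{\Pr[Z_L\ge t]}.
  \end{equation}
  In particular, $W_t(\eps)=(1+o(1))\,\eps L^t/t!$ as $L/t\to\infty$.
  Moreover, for fixed $\gamma>0$,
  \[
    \lim_{t\to\infty}W_t(e^{-\gamma t})=\begin{cases}1&\text{if }\gamma<1,\\0&\text{if }\gamma>1.\end{cases}
  \]
\end{theo}

\begin{proof}
  \emph{Upper bound.}
  Fix an independent space and a goal, and let $\mathcal S$ be the family of solutions of size at most $t$.
  For $\mathcal R\subseteq\mathcal S$, let $u(\mathcal R)$ be the probability that some member of $\mathcal S$ is true but no member of $\mathcal R$ is.
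  With $\mathcal S$ kept fixed, define
  \[
    \Phi(\eta)=\min_{\mathcal R\subseteq\mathcal S}\big(\eta\,p(\mathcal R)+u(\mathcal R)\big)\qquad\text{for }0\le\eta\le\eps.
  \]
  For every $\mathcal R\subseteq\mathcal S$, the worlds outside $E$ in which a member of $\mathcal R$ is true have probability at most $\eps\,p(\mathcal R)$.
  The risk is therefore at most $\Phi(\eps)$.
  Also, $\Phi(0)=0$, as $u(\mathcal S)=0$.

  Let $\mathcal R$ attain the minimum at some $\eta>0$.
  Deleting a member $R$ lowers the first term by $\eta\,p(R)$.
  It raises the second term by the probability that $R$ is the only true member of $\mathcal R$.
  By minimality, this probability is at least $\eta\,p(R)$, so $\mathcal R$ is $\eta$-irredundant.

  As a minimum of finitely many affine functions, $\Phi$ is continuous and piecewise affine.
  Inside each piece, its slope is $p(\mathcal R)$ for a family $\mathcal R$ that attains the minimum.
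  We bound this slope by Lemma~\ref{lemma::irredundant}, substitute $\eta=e^{-\ell}$, and use \eqref{eq::gamma}:
  \[
    \Phi(\eps)=\int_0^\eps\Phi'(\eta)\,\mathrm d\eta
    \ \le\ \int_L^\infty\frac{\ell^te^{-\ell}}{t!\,\Pr[Z_\ell\ge t]}\,\mathrm d\ell
    \ \le\ \frac{\Pr[Z_L\le t]}{\Pr[Z_L\ge t]}.
  \]

  \emph{Lower bound.}
  Apply Lemma~\ref{lemma::slice} with $m=t$ and $q=\eps^{1/(k-t)}$.
  As $k\to\infty$, we have $k(1-q)\to L$, so the bound $\binom kt(1-q)^t\eps$ tends to $\eps L^t/t!=\Pr[Z_L=t]$.

  \emph{Asymptotics.}
  Let $L>t$. For $1\le j\le t$ we have $\Pr[Z_L=j-1]/\Pr[Z_L=j]=j/L\le t/L$.
  This and Chebyshev's inequality give, respectively,
  \[
    \Pr[Z_L\le t]\le\frac{\Pr[Z_L=t]}{1-t/L}
    \qquad\text{and}\qquad
    \Pr[Z_L\le t]\le\frac1{L(1-t/L)^2}.
  \]
  So the ratio of the two bounds in \eqref{eq::main} tends to $1$ as $L/t\to\infty$,
  and the upper bound tends to $0$ when $L=\gamma t$ with $\gamma>1$.

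  For $\gamma<1$, pick $\beta\in(\gamma,1)$ and apply Lemma~\ref{lemma::typical} with $k=t^2$ and $q=1-\beta/t$.
  Then $\mu=\beta t$ and $kq\ln(1/q)\ge kq(1-q)=\beta t-\beta^2$.
  For large $t$ we have $m\le t$, and the bound of the lemma exceeds $\gamma t$. The risk thus tends to $1$.
\end{proof}

Take for instance $t=3$ and $\eps=10^{-6}$.
With $200$ arbitrary facts, the risk can exceed $1/2$ by Lemma~\ref{lemma::arbitrary}.
With independent facts and an unlimited pool, the worst case lies between $0.00043$ and $0.00055$.

The listener need not fix $t$ in advance. He may instead tighten his threshold with each fact that he hears.

\begin{coro}\label{coro::sliding}
  Let $\eta>0$ and $c>1$, and consider the probability that the goal is false and that some true observation has $d(R)\le\eta\,c^{-|R|}$.
  \begin{enumerate}
  \item If $c>e$, this probability is at most $\eta^\theta$ in every independent space, where $\theta\in(0,1)$ solves $(1-\theta)^{-1/\theta}=c$.
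  \item If $c<e$, there are independent spaces and goals for which it is arbitrarily close to $1$.
  \end{enumerate}
\end{coro}

\begin{proof}
  The function $(1-\theta)^{-1/\theta}$ is continuous on $(0,1)$ with limits $e$ and $\infty$, so $\theta$ exists.
  The condition on $R$ reads $d(R)^\theta\le\eta^\theta(1-\theta)^{|R|}$,
  and the first claim is Corollary~\ref{coro::moment} with weights (A).
  For the second, pick $\gamma\in(\ln c,1)$.
  If $t$ is large and $|R|\le t$, then $e^{-\gamma t}\le\eta c^{-|R|}$, and Theorem~\ref{theo::short} applies.
\end{proof}

For example, $c=4$ gives the bound $\sqrt\eta$.

\subsection{Any number of facts from $k$ sources}

Put $\kappa_i=\max_{q\in Q_i}q\ln(1/q)$, and note that $\kappa_i\le1/e$.

\begin{lemma}\label{lemma::pool}
  In an independent space with $k$ sources, every goal satisfies, for all $\eps,\theta\in(0,1)$,
  \begin{equation}\label{eq::pool}
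    \risk(P,E,\eps)\ \le\ \eps^\theta\prod_{i=1}^k\max_{q\in Q_i}\big(1-q+q^{1-\theta}\big).
  \end{equation}
  If $\ln(1/\eps)\ge u+\sum_i\kappa_i$ with $0<u\le k$, then the risk is at most $e^{-u^2/(5k)}$.
\end{lemma}

\begin{proof}
  Inequality \eqref{eq::pool} is Corollary~\ref{coro::moment} with weights (B) and $\delta=\eps^\theta$.
  Now let $\theta\le1/2$ and $q=e^{-x}\in Q_i$.
  Since $e^y-1\le y+\frac12y^2e^y$ for $y\ge0$, and $x^2e^{-x/2}\le16/e^2<5/2$,
  \[
    q^{1-\theta}-q=e^{-x}(e^{\theta x}-1)\le\theta xe^{-x}+\tfrac12\theta^2x^2e^{-x/2}\le\theta\kappa_i+\tfrac54\theta^2.
  \]
  The resulting bound also holds for $q=0$.
  The risk is thus at most $\exp(-\theta u+\frac54k\theta^2)$, and we take $\theta=2u/(5k)$.
\end{proof}

\begin{theo}\label{theo::pool}
  Fix $r>0$ and let $k\to\infty$. The worst-case risk over independent spaces with $k$ sources behaves as follows.
  If $r<1/e$, then $V_k(e^{-rk})\to1$.
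  If $r>1/e$, then $V_k(e^{-rk})=\exp(-k\,I(r)+O(\ln k))$, where
  \[
    I(r)=\max_{0<\theta<1}\Big(\theta r-\ln\big(1+\theta(1-\theta)^{(1-\theta)/\theta}\big)\Big)>0.
  \]
\end{theo}

\begin{proof}
  The first claim is Lemma~\ref{lemma::typical} with $q=1/e$.

  For $\theta\in(0,1)$, the maximum of $1-q+q^{1-\theta}$ over $q\in[0,1]$ is attained at $q_\theta=(1-\theta)^{1/\theta}$
  and equals $K_\theta=1+\theta(1-\theta)^{(1-\theta)/\theta}$.
  By \eqref{eq::pool},
  \begin{equation}\label{eq::rate}
    V_k(e^{-rk})\le\exp\big(-k(\theta r-\ln K_\theta)\big)\qquad\text{for every }\theta\in(0,1).
  \end{equation}

  Let $\alpha_\theta=q_\theta^{1-\theta}/K_\theta$, so that $1-\alpha_\theta=(1-q_\theta)/K_\theta$.
  The continuous function $\alpha_\theta\ln(1/q_\theta)$ tends to $1/e$ as $\theta\to0$.
  It tends to $\infty$ as $\theta\to1$, because then $q_\theta\to0$ and $\alpha_\theta\to1/2$.
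  Choose $\theta$ at which it equals $r$, and drop the subscripts.
  Apply Lemma~\ref{lemma::slice} with $m=k-\lceil\alpha k\rceil$, which is allowed since $q^{k-m}\le q^{\alpha k}=e^{-rk}$.
  By Stirling's formula, $V_k(e^{-rk})\ge\exp(-kD-O(\ln k))$, where
  \[
    D=\alpha\ln\frac\alpha q+(1-\alpha)\ln\frac{1-\alpha}{1-q}
     =\alpha\ln\frac{q^{-\theta}}K+(1-\alpha)\ln\frac1K=\theta r-\ln K.
  \]
  This matches \eqref{eq::rate}, so the chosen $\theta$ attains the maximum and $I(r)=D$.
  Finally, $K>1$ implies $\alpha\ne q$, so the relative entropy $D$ is positive.
\end{proof}

\section{Capacity of an Evidence Space}

We now allow dependence within a source.
Let $P=\tuple{\Omega,F,\pi}$ be any evidence space.
Its power $P^k$ has worlds $\Omega^k$, the product probability,
and a fact $\{x\in\Omega^k\mid x_i\in f\}$ for each $i\in[k]$ and $f\in F$.
This section follows the pattern of a coding theorem with a weak converse.

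\begin{defi}
  The \emph{capacity} of $P$ is
  \[
    \kappa(P)=\max\ \sum_{j=1}^N p(R_j)\,\rho_j\ln\frac1{\rho_j},
  \]
  where the maximum is over all orderings $R_1,\dots,R_N$ of the observations of $P$, and the $\rho_j$ are their shares.
\end{defi}

Given an ordering, let $B_j$ be the set of worlds charged to $R_j$, so that $\pi^*(B_j)=p(R_j)\rho_j$.
These sets partition $\Omega$, because the empty observation is always true.

\begin{lemma}\label{lemma::converse}
  For every evidence space, every goal and every $L>0$, we have $\risk(P,E,e^{-L})\le\dfrac{1+\kappa(P)}{1+L}$.
\end{lemma}

\begin{proof}
  Every $\rho\in[0,1]$ satisfies $(1+L)\min\{e^{-L},\rho\}\le\rho+\rho\ln(1/\rho)$.
  This is immediate for $\rho\le e^{-L}$, and extends to larger $\rho$ because the right side increases on $[0,1]$.
  Order the observations with the solutions first, and apply \eqref{eq::charge} to the solutions.
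  It shows that $(1+L)$ times the risk is at most $\sum_jp(R_j)(\rho_j+\rho_j\ln(1/\rho_j))\le1+\kappa(P)$.
\end{proof}

For $g:\Omega\to(0,\infty)$, define $Mg(\omega)=\min_{R\subseteq T(\omega)}\Ex[g\mid\bigcap R]$.
This is the lowest expectation of $g$ that the speaker can induce in the world $\omega$.

\begin{lemma}\label{lemma::variational}
  $\kappa(P)=\sup_{g}\Ex[\ln g-\ln Mg]$, where $g$ ranges over the positive functions on $\Omega$.
\end{lemma}

\begin{proof}
  Given $g$, order the observations by non-decreasing $\Ex[g\mid\bigcap R_j]$.
  On a non-empty $B_j$ we have $Mg=\Ex[g\mid\bigcap R_j]\ge\rho_j\Ex[g\mid B_j]$.
  Jensen's inequality then gives $\Ex[\ln g-\ln Mg\mid B_j]\le\ln(1/\rho_j)$.
  Averaging over $j$ shows that the supremum is at most $\kappa(P)$.

  Conversely, take an optimal ordering and $z>1$, and let $g=z^j$ on $B_j$.
  Since $\bigcap R_j\subseteq B_1\cup\dots\cup B_j$, we have $Mg\le z^j(\rho_j+1/z)$ on $B_j$.
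  Hence $\Ex[\ln g-\ln Mg]\ge-\sum_j\pi^*(B_j)\ln(\rho_j+1/z)$, which tends to $\kappa(P)$ as $z\to\infty$.
\end{proof}

\begin{coro}\label{coro::tensor}
  $\kappa(P^k)\le k\,\kappa(P)$.
\end{coro}

\begin{proof}
  Let $g$ be a positive function on $\Omega^k$, and let $M_i$ be the operator $M$ of $P$ acting on coordinate $i$.
  An observation of $P^k$ that is true in $x$ has an intersection $C_1\times\dots\times C_k$,
  where $C_i$ is the intersection of an observation of $P$ that is true in $x_i$.
  The average of $g(y)$ over $y_k\in C_k$ is at least $(M_kg)(y_1,\dots,y_{k-1},x_k)$.
  Averaging next over $y_{k-1}\in C_{k-1}$, and so on, we get $\Ex[g\mid C_1\times\dots\times C_k]\ge(M_1\cdots M_kg)(x)$.
  Thus $Mg\ge M_1\cdots M_kg$ in $P^k$.

  Lemma~\ref{lemma::variational}, applied with the other coordinates fixed, gives $\Ex[\ln M_ih]\ge\Ex[\ln h]-\kappa(P)$ for every positive $h$.
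  So $\Ex[\ln Mg]\ge\Ex[\ln g]-k\kappa(P)$, and Lemma~\ref{lemma::variational} for $P^k$ concludes the proof.
\end{proof}

\begin{theo}\label{theo::capacity}
  Fix an evidence space $P$ and a rate $r>0$, and let $k\to\infty$.
  \begin{enumerate}
  \item If $r<\kappa(P)$, there are goals $E^{(k)}$ such that $\risk(P^k,E^{(k)},e^{-rk})\to1$.
  \item If $r>\kappa(P)$, then $\limsup_k\max_E\risk(P^k,E,e^{-rk})\le\kappa(P)/r<1$.
  \item If the facts of $P$ are pairwise disjoint, then $\kappa(P)$ is the maximum of $q\ln(1/q)$ over the numbers $q=1-\pi^*(\bigcup G)$ with $G\subseteq F$.
    In this case, the maximum risk tends to $0$ exponentially fast for $r>\kappa(P)$.
  \end{enumerate}
\end{theo}

\begin{proof}
  1. By Lemma~\ref{lemma::variational}, there are $g$ and $\eta>0$ with $\Ex[\ln g]-\Ex[\ln Mg]\ge r+2\eta$. Let
  \[
    E^{(k)}=\Big\{x\in\Omega^k\ \Big|\ \sum_i\ln g(x_i)<k(\Ex[\ln g]-\eta)\Big\}.
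  \]
  By the law of large numbers, with probability tending to $1$ the real world $x$ lies outside $E^{(k)}$
  and satisfies $\sum_i\ln Mg(x_i)\le k(\Ex[\ln Mg]+\eta)$.
  In each copy $i$, let the speaker state an observation that attains $Mg(x_i)$, and let $R$ be the union of these observations.
  The coordinates remain independent given $\bigcap R$, so Markov's inequality applied to $y\mapsto\prod_ig(y_i)$ gives
  \[
    d(R)\le e^{-k(\Ex[\ln g]-\eta)}\prod_iMg(x_i)\le e^{-rk}.
  \]

  2. By Lemma~\ref{lemma::converse} and Corollary~\ref{coro::tensor}, the risk is at most $(1+k\kappa(P))/(1+kr)$.

  3. The observations of $P$ are the empty one and the single facts.
  Given an ordering, let $G$ be the set of facts that precede the empty observation.
  These facts have share $1$, the empty observation has share $q=1-\pi^*(\bigcup G)$, and the later facts have share $0$.
  This gives the formula.
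  The space $P^k$ is independent with $\kappa_i=\kappa(P)$, and we apply Lemma~\ref{lemma::pool} with $u=k\min\{1,r-\kappa(P)\}$.
\end{proof}

A fair coin has capacity $\frac12\ln2$, so the critical doubt for $k$ fair coins is $2^{-(1+o(1))k/2}$.
Consider instead a grade that is uniform in $[n]$, with the nested facts ``the grade is at least $j$'' for $2\le j\le n$.
Listing these facts from strongest to weakest, followed by the empty observation, gives $\kappa(P)\ge\frac1n\ln n!$.
This is unbounded in $n$, although the speaker never needs more than one fact per copy.
Theorems~\ref{theo::short} and~\ref{theo::pool} therefore fail without the assumption that the facts within a source are disjoint.
We do not know whether the risk in part~2 of Theorem~\ref{theo::capacity} tends to $0$ for every $P$.

\end{document}
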